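# Causal Effect Estimation Without Auxiliary Variables When Gaussian Confounders Act Nonlinearly on the Outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

When confounders are latent, a basic question is how much the treatment-outcome pair alone reveals about the causal effect. Li et al. (2026) show that in a linear model with Gaussian confounders and non-Gaussian treatment noise, the effect equals a ratio of cumulants. We determine how far this result extends when the effect is constant and the confounders' additive contribution to the treatment is Gaussian, but their contribution to the outcome is arbitrary. The effect remains identifiable for every independent non-Gaussian treatment noise, but it becomes far harder to estimate. Over models with bounded parameters and moments, and with a treatment noise whose fourth cumulant is bounded away from zero, the minimax error from $N$ observations is
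$$\exp\big(-\Theta((\log\log N)^3)\big),$$
whereas the linear model allows $O(N^{-1/2})$. The lower bound holds even when the noise distribution is known and has exponential tails. Under a uniform tail bound $\exp(-c|x|^p)$ with any $p>1$, the rate returns to $N^{-1/2}$.

## 1. Introduction

Recovering a causal effect from observational data with latent confounders usually requires a mediator, an instrument, or a proxy. Li et al. (2026) ask what is possible with only the treatment $T$ and the outcome $O$. Their Theorem 1 identifies the effect $\alpha$ in a linear structural causal model (SCM) with Gaussian confounders and non-Gaussian treatment noise. When the fourth cumulant of this noise is non-zero,
$$\alpha=\mathrm{cum}(T,T,T,O)/\mathrm{cum}_4(T).\tag{1}$$

Their Corollary 3 allows nonlinear mechanisms, provided that the confounders' contributions to $T$ and to $O$ are *jointly* Gaussian. This excludes even a Gaussian confounder that enters $T$ linearly and $O$ quadratically. They leave a fuller nonlinear theory open.

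In this paper, only the contribution to $T$ is assumed to be Gaussian. The effect is still constant, and the treatment noise is still additive and independent. Our results are as follows.

1. If the treatment noise is non-Gaussian, the effect is identifiable. No moment assumption is needed (Theorem 1).

2. Suppose also that the parameters and low-order moments are bounded, and that the fourth cumulant of the noise is bounded away from zero. Then every estimator has worst-case error at least $\exp(-C(\log\log N)^3)$, even for noise with exponential tails. For one fixed Poisson noise, no polynomial rate is possible (Theorem 2).

3. Under the same bounds, some estimator has error at most $\exp(-c(\log\log N)^3)$ (Theorem 3). The exponent 3 is therefore exact.

4. If, in addition, the noise tails are uniformly $O(\exp(-c|x|^p))$ with $p>1$, the minimax error is of order $N^{-1/2}$ (Theorem 4).

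Results 2 and 3 are the main contribution. Linearity of the outcome in the confounders is unnecessary for identification. Dropping it, however, raises the worst-case sample size for accuracy $\varepsilon$ from $O(\varepsilon^{-2})$ to $\exp\exp(\Theta(\log^{1/3}(1/\varepsilon)))$.

## 2. Preliminary

### 2.1. Statistical and Analytic Foundations

#### § Characteristic Function

We write $\mathrm i^2=-1$, denote total variation distance by TV, and count constants as Gaussian. The theorem of Marcinkiewicz (1939) states that a distribution whose characteristic function is the exponential of a polynomial is Gaussian.

#### § Analytic Function

Let $\mathbb D_r=\{|z|\le r\}$, $I_r=[-\mathrm ir,\mathrm ir]$, and $|g|_r=\max_{\mathbb D_r}|g|$. We use the following classical facts about analytic functions.

- **(F1) Three circles.** $\log|g|_r$ is convex in $\log r$.
- **(F2) Two constants.** Suppose $\log|g|\le m_0$ on $I_R$ and $\log|g|_R\le m_1$, where $m_0\le m_1$. For $r\le R/2$, we have $\log|g|_r\le(1-\omega)m_0+\omega m_1$ with $\omega=4r/(\pi R)<2/3$.
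- **(F3) Propagation of smallness.** Suppose $\log|g|\le-D\le0$ on $I_{r_1}$ and $\log|g|_R\le Q$ with $Q\ge0$. For $r_1\le r\le R$, (F2) and (F1) give
$$\log|g|_r\le Q-\frac{D\log(R/r)}{3\log(2R/r_1)}.$$
- **(F4) Bernstein.** A polynomial $P$ of degree at most $d$ satisfies $|P|_r\le e^{dr/R}\max_{I_R}|P|$.
- **(F5) Borel–Carathéodory.** If $g(0)=0$, then $|g|_R\le2\max_{\mathbb D_{2R}}|\operatorname{Im}g|$.
- **(F6) Hadamard.** A zero-free entire function of order at most $q$ is the exponential of a polynomial of degree at most $q$. An entire quotient of entire functions of order at most $q$ has order at most $q$.

### 2.2. Problem Setting

Throughout, a *model* is an SCM
$$T=U+\epsilon_T,\qquad O=\alpha T+W,\qquad (U,W)\perp\!\!\!\perp\epsilon_T,\qquad U\sim\mathcal N(0,\sigma^2).\tag{2}$$
The conditional distribution of $W$ given $U$ is arbitrary.

**Remark.** In the nonlinear model of Li et al. (2026, App. C), $U=f_T(L_1,\dots,L_n)$ and $W=f_O(L_1,\dots,L_n)+\epsilon_O$. Thus (2) covers Gaussian confounders that act linearly on $T$ and through any function $f_O$ on $O$.

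Let $M(z)=\mathbb Ee^{zT}$, and define
$$A_s(z)=e^{-\sigma^2z^2/2}\,\mathbb Ee^{zU+\mathrm isW}\quad(s\in\mathbb R),\qquad a(z)=e^{-\sigma^2z^2/2}\,\mathbb E[We^{zU}].$$
We use $a$ only when $\mathbb EW^2<\infty$. Both functions are entire, and
$$|A_s(z)|\le e^{\sigma^2|z|^2/2},\qquad |a(z)|\le(\mathbb EW^2)^{1/2}e^{\sigma^2|z|^2/2}.\tag{3}$$
Moreover, $A_s\to A_0\equiv1$ locally uniformly as $s\to0$. Whenever $\mathbb E|e^{zT}|<\infty$, independence gives
$$\mathbb Ee^{zT+\mathrm isW}=M(z)A_s(z),\qquad\mathbb E[We^{zT}]=M(z)a(z).\tag{4}$$

An estimator $\hat\alpha$ uses $N$ independent copies of $(T,O)$. The *minimax error* over a class $\mathcal P$ of models is
$$\mathcal E_N(\mathcal P)=\inf\Big\{\varepsilon:\text{some }\hat\alpha\text{ satisfies }\sup_{\mathcal P}\mathbb P(|\hat\alpha-\alpha|>\varepsilon)\le\tfrac14\Big\}.$$

## 3. Identifiability and Estimation

Proofs of the lemmas are in App. A.

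### § Condition 1: Identifiable

**Condition 1.** $\epsilon_T$ is non-Gaussian.

**Theorem 1.** *If a model satisfies Condition 1, then every model (2) with the same distribution of $(T,O)$ has the same causal effect.*

**Intuition.** A second value of the effect would force $M$ to be entire and zero-free, with a logarithm that is quadratic.

*Proof.* Suppose a second model has effect $\tilde\alpha=\alpha+h$ with $h\ne0$. Regard $W=O-\alpha T$ and $\tilde W=W-hT$ as functions of the observed pair.

Fix $y>0$ and let $w(x)=\exp(y\min(|x|,R))$. Since $e^{-y|U|}w(\epsilon_T)\le w(T)\le e^{y|U|}w(\epsilon_T)$,
$$\mathbb E[w(T);|W|>b]\le\mathbb Ew(T)\,\frac{\mathbb E[e^{y|U|};|W|>b]}{\mathbb Ee^{-y|U|}}\le\tfrac13\mathbb Ew(T)$$
for a large $b$ that does not depend on $R$. The same holds for $\tilde W$. When $|W|,|\tilde W|\le b$, we have $|T|\le2b/|h|$. Hence $\mathbb Ew(T)\le3e^{2yb/|h|}$. Letting $R\to\infty$ shows that $M$ is entire.

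Applying (4) in both models gives
$$M(z)A_s(z)=M(z+\mathrm ihs)\,\tilde A_s(z+\mathrm ihs).$$
If $M(z_0)=0$, then $M(z_0+\mathrm ihs)=0$ for all small $s$, which is impossible. So $M=e^K$ with $K$ entire and $K(0)=0$.

By (3) and (F6), $K(z+\mathrm ihs)-K(z)$ is a polynomial of degree at most 2 for every small $s$. Thus $K'''$ is constant. Convexity of $K$ on $\mathbb R$ forces $K'''=0$. Therefore $T$, and hence $\epsilon_T$, is Gaussian, a contradiction. $\square$

### § Condition 2: Nearly Logarithmic Rate

Fix $B\ge B_0$, where $B_0$ is a sufficiently large absolute constant.

**Condition 2.** $|\alpha|$, $\sigma$, $\mathbb EW^4$ and $\mathbb E\epsilon_T^8$ are at most $B$, and $|\mathrm{cum}_4(\epsilon_T)|\ge1/B$.

Let $\mathcal C$ be the class of models satisfying Condition 2. For $p\ge1$, let $\mathcal C_p\subset\mathcal C$ be the subclass with $\mathbb E\exp(|\epsilon_T/B|^p)\le2$. On the linear SCMs with Gaussian confounders in $\mathcal C$, the sample version of (1) has error $O(N^{-1/2})$, by Chebyshev's inequality.

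**Theorem 2.** *There is an absolute constant $C$ such that the following hold for all large $N$.*

*(i) There are two models in $\mathcal C_1$, with $\sigma=1$ and the same distribution of $\epsilon_T$, whose effects are $0$ and $h\ge\exp(-C(\log\log N)^3)$ and whose distributions of $(T,O)$ are within $N^{-2}$ in TV.*

*(ii) The same holds with $h=\exp(-28\sqrt{\log N})$ when $\epsilon_T$ is a centered Poisson(1) variable.*

*In each case, every class containing the two models has $\mathcal E_N\ge h/2$.*

**Intuition.** Let $K$ be the cumulant generating function of the noise. A change of the effect by $h$ can be hidden in the dependence between $U$ and $W$ if $hK'$ is small on a disc whose radius is a power of $\log N$. A polynomial $K$ would be ideal. Marcinkiewicz's theorem forbids this exactly, but degree $O((\log\log N)^2)$ is possible up to an error that $N$ observations cannot detect. On the disc, such a polynomial has size $\exp(O((\log\log N)^3))$.

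The first lemma hides the effect, and the second supplies the noise.

**Lemma 1.** *Let $r$ be large and $0<h\le1/r$. Let $K$ be entire and real on $\mathbb R$, with $|K(z+h\zeta)-K(z)|\le1/5$ for $z,\zeta\in\mathbb D_r$. Suppose $|\mathbb Ee^{\mathrm it\epsilon}-e^{K(\mathrm it)}|\le\delta$ for all real $t$. Then there are two models with $\sigma=1$, $\epsilon_T\overset d=\epsilon$, $\mathbb EW^4=O(1)$, and effects $0$ and $h$, whose distributions of $(T,O)$ satisfy*
$$\mathrm{TV}=O\big(r^4(\delta+e^{-r^2/64})+\mathbb P(|\epsilon|>r^2)\big).$$
*The implied constants are absolute.*

**Lemma 2.** *There is an absolute constant $b\ge2$ with the following property. For a large integer $Y$, put $k=e^Y$, $D=4Y+2$, $R=2DY$, $d=30R+2$, and*
$$K(z)=\frac b2z^2+\sum_{j=1}^{d/2}\frac{z^{2j}}{(2j)!}+\Big(\frac zR\Big)^D.$$
*There is a random variable $\epsilon$ with density $O(e^{-|x|})$ and $\mathrm{cum}_4(\epsilon)=1+o(1)$ such that*
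$$\sup_{t\in\mathbb R}|\mathbb Ee^{\mathrm it\epsilon}-e^{K(\mathrm it)}|=O(e^{-2k}).$$
*The implied constants are absolute.*

*Proof of Theorem 2.* (i) Apply Lemma 2 with $Y=\lceil\log(2\log N)\rceil$, and set $r=k$ and $h=k^{-2d}$. The coefficients of $K$ lie in $[0,b]$, so for $z,\zeta\in\mathbb D_k$,
$$|K(z+h\zeta)-K(z)|\le hk\,|K'|_{2k}\le bd^2(2/k)^d\to0.$$
Lemma 1 gives two models in $\mathcal C_1$ with $\mathrm{TV}=O(k^4e^{-2k})\le N^{-2}$. Also, $\log(1/h)=2dY=O(Y^3)$.

(ii) Apply Lemma 1 with $K(z)=e^z-1-z$, $\delta=0$, $r=14\sqrt{\log N}$ and $h=e^{-2r}$. Its hypothesis holds because $hr(e^{r+1}+1)\to0$. Its bound is at most $N^{-2}$ because $r^2/64>3\log N$.

In both cases, the distributions of the whole sample are within $1/N$ in TV. For $\varepsilon<h/2$, the events $|\hat\alpha|\le\varepsilon$ and $|\hat\alpha-h|\le\varepsilon$ are disjoint. One model therefore has error probability at least $(1-1/N)/2>1/4$. $\square$

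**Remark.** The examples can be written with independent standard Gaussian latent variables. Take $U=L_1$ and $W=f_O(L_1,L_2)$, where $f_O$ is the conditional quantile transform. Adding independent Gaussian outcome noise to both models cannot increase TV.

**Theorem 3.** *There is $c=c(B)>0$ such that $\mathcal E_N(\mathcal C)\le\exp(-c(\log\log N)^3)$ for all large $N$. Consequently, every class $\mathcal P$ with $\mathcal C_1\subset\mathcal P\subset\mathcal C$ satisfies*
$$\mathcal E_N(\mathcal P)=\exp\big(-\Theta((\log\log N)^3)\big).$$

**Intuition.** If two effects at distance $h$ fit the data, then near the origin $\log M$ is very close to an entire function of size roughly $1/|h|$ on a large disc. For non-Gaussian $T$, every such function must be large.

**Lemma 3.** *Let $H\ge2$ and $\theta,r_0\in(0,1/2]$. Let $g,F_1,F_2$ be analytic and bounded by $e^H$ on $\mathbb D_1$, with $|g(0)|\le H$ and $|F_1(0)|\ge e^{-H}$. Suppose $|F_1e^g-F_2|\le e^{-D}$ on $I_{r_0}$, where $D\ge720H^3\theta^{-2}\log(2/r_0)$. Then $|g|_{1-\theta}\le40H^2/\theta$.*

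**Lemma 4.** *Given $B_1\ge1$ and $\rho_0\in(0,1]$, there are $c_1,k_0>0$ such that the following holds for $k\ge k_0$. Suppose $\mathbb EX^8\le B_1$ and $|\mathrm{cum}_4(X)|\ge1/B_1$. Let $G$ be entire with $G(0)=0$, and suppose that*
$$|G(z)|\le1,\qquad|\mathbb Ee^{zX}-e^{G(z)}|\le e^{-k}\qquad(z\in I_{\rho_0}).$$
*Then $\log|G|_{k^{1/20}}\ge c_1(\log k)^3$.*

*Proof of Theorem 3.* Constants depend only on $B$. Let $k$ be large and $\lambda=\log k$. Consider two models in $\mathcal C$ whose joint characteristic functions differ by at most $e^{-3k}$ on $[-1,1]^2$. We claim that $h=\tilde\alpha-\alpha$ satisfies
$$|h|\le e^{-c\lambda^3}.\tag{5}$$
We may assume $|h|\ge e^{-\lambda^3}$.

**Part 1: An entire approximation to $\log M$.** Let $f(t)=M(\mathrm it)$ in the first model. Choose a constant $\rho_1\le1/(1+2B)$ such that $|f(t)-1|\le1/4$ and $|\tilde A_s(\mathrm it)-1|\le1/2$ for $|t|,|s|\le\rho_1$.

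Compare the two joint characteristic functions at $(t-\alpha s,s)$ and at $(t+hs,0)$. By (4),
$$\Xi(t,s):=f(t)A_s(\mathrm it)-f(t+hs)\tilde A_s(\mathrm it+\mathrm ihs)=O(e^{-3k})\qquad(|t|,|s|\le\rho_1).\tag{6}$$
We have $\Xi(t,0)=0$, and the moment bounds give $\partial_s^2\Xi=O(1)$. Taylor's formula at $s=e^{-3k/2}$ yields
$$\partial_s\Xi(t,0)=\mathrm if(t)(a-\tilde a)(\mathrm it)-hf'(t)=O(e^{-3k/2}).$$
Define $G(z)=h^{-1}\int_0^z(a-\tilde a)$. This function is entire and real on $\mathbb R$. Dividing by $hf(t)$ and integrating gives
$$\log f(t)=G(\mathrm it)+O(e^{-5k/4})\qquad(|t|\le\rho_1).\tag{7}$$
In particular, $|G|\le1$ on $I_{\rho_1}$.

**Part 2: The approximation grows slowly.** Put $\rho_0=\rho_1/(1+2B)$ and $R=k^{1/20}$. For $|s|\le\rho_0$, let $g_s(z)=G(z+\mathrm ihs)-G(z)$. By (6) and (7),
$$|\tilde A_s(z+\mathrm ihs)e^{g_s(z)}-A_s(z)|\le e^{-k}\qquad(z\in I_{\rho_0}).$$
By (3), the functions $g_s$, $A_s$ and $\tilde A_s(\cdot+\mathrm ihs)$ are bounded on $\mathbb D_{4R}$ by $e^H$ with $H=O(k^{1/10})$. Also, $|g_s(0)|\le1$ and $|\tilde A_s(\mathrm ihs)|\ge1/2$. After rescaling, Lemma 3 with $\theta=1/2$ and $r_0=\rho_0/(4R)$ gives $|g_s|_{2R}=O(k^{1/5})$.

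Every point of $\mathbb D_{2R}$ is reached from its real part in $O(R/|h|)$ vertical steps $\mathrm ihs$ with $|s|\le\rho_0$. Hence $|\operatorname{Im}G|=O(k^{1/4}/|h|)$ on $\mathbb D_{2R}$, and (F5) gives $|G|_R\le k/|h|$.

Since $\mathrm{cum}_4(T)=\mathrm{cum}_4(\epsilon_T)$, Lemma 4 applies to $X=T$. It gives $c_1\lambda^3\le\lambda+\log(1/|h|)$, which proves (5).

**Part 3: The estimator.** Take a grid of mesh $\eta=N^{-1/5}$ in $[-1,1]^2$. By Chebyshev's inequality, the empirical characteristic function is within $\eta$ of the true one at all grid points, except with probability $O(\eta^{-4}/N)=o(1)$.

Fix finitely many models in $\mathcal C$ whose characteristic functions, restricted to the grid, form an $\eta$-net for the class in the maximum norm. Output the effect of the one closest to the empirical characteristic function.

Characteristic functions in $\mathcal C$ are uniformly Lipschitz. With probability $1-o(1)$, the selected one is therefore within $O(\eta)$ of the truth on $[-1,1]^2$. Apply (5) with $k=(\log N)/20$. The last assertion follows from Theorem 2(i). $\square$

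### § Condition 3: Parametric Rate

**Condition 3.** The model belongs to $\mathcal C_p$ for a fixed $p>1$.

**Theorem 4.** *For every $p>1$, $\mathcal E_N(\mathcal C_p)=\Theta(N^{-1/2})$, with constants depending on $B$ and $p$.*

**Intuition.** Light tails force $M$ to have a complex zero $z_0$. By (4), $\mathbb E[We^{z_0T}]=0$, so $e^{z_0T}$ plays the role of an instrument.

*Proof.* Let $J(z)=\mathbb E[Oe^{zT}]$. By (4), $J=\alpha M'+aM$. If a circle $\Gamma$ avoids the zeros of $M$ and encloses $m\ge1$ of them, counted with multiplicity, then
$$\alpha=\frac1{2\pi\mathrm im}\oint_\Gamma\frac{J(z)}{M(z)}\,dz.\tag{8}$$

The distributions of $T$ in $\mathcal C_p$ have compact weak closure. By the tail bound, on this closure $M$ is entire of finite order and depends continuously on the distribution, locally uniformly in $z$. Also, $|\mathrm{cum}_4(T)|\ge1/B$ there. By (F6) and Marcinkiewicz's theorem, each such $M$ has a zero. Compactness and Rouché's theorem now give a finite list of circles and $c>0$ such that, for each model, some listed circle encloses a zero and has $|M|\ge3c$ on it.

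Let $\hat M,\hat J$ be the sample versions. Select the first circle on which $|\hat M|\ge2c$ and which encloses a zero of $\hat M$. Output the real part of the sample version of (8), or $0$ if no circle qualifies.

Let $\delta$ be the maximum of $|\hat M-M|+|\hat J-J|$ on all listed circles. The pointwise variances are $O(1/N)$ on compact sets, so Cauchy's formula on a larger circle gives $\mathbb E\delta=O(N^{-1/2})$. If $\delta\le c$, Rouché's theorem shows that a circle is selected and its zero count is correct. The error is then $O(\delta)$, and Markov's inequality gives the upper bound.

For the lower bound, let $\epsilon_T$ be a random sign and let $U,W$ be independent standard Gaussians. The samples under effects $0$ and $h=N^{-1/2}/2$ have Kullback–Leibler divergence $Nh^2=1/4$. By Pinsker's inequality their TV is below $1/2$, so $\mathcal E_N\ge h/2$. $\square$

### § Discussion

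Three limits of these results should be noted.

1. The constants multiplying $(\log\log N)^3$ in Theorems 2 and 3 do not match.
2. The noise in Theorem 2(i) depends on $N$, although it stays in one fixed class. Theorem 2(ii) excludes polynomial rates for a fixed noise, but we do not claim that its bound is sharp.
3. The estimator in Theorem 3 is not computationally efficient.

## 4. Related Work

**§ Identification without auxiliary variables.** The closest results are Theorem 1 and Corollary 3 of Li et al. (2026), which Theorem 1 extends. Model (2) is also an errors-in-variables regression with latent regressor $\epsilon_T$ and errors $(U,\alpha U+W)$. Reiersøl (1950) characterized identifiability for independent or jointly Gaussian errors, and Ben-Moshe (2014) treats several regressors. Cumulant ratios go back to Geary (1942), and Bickel & Ritov (1987) study efficient estimation with Gaussian errors. Lewbel et al. (2024) use an independent linear confounder. In (2), the two errors may be dependent and only one is Gaussian.

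**§ Slow rates.** Li et al. (2026) encounter a logarithmic rate in their other identifiable case, with Gaussian treatment noise, through Butucea & Matias (2005). Theorem 2 concerns the case in which their estimator is fast. Gassiat et al. (2022) use analytic continuation to deconvolve a light-tailed signal from noise with independent coordinates. Their coordinate directions are known, whereas here the direction $(1,\alpha)$ is the unknown. Hermite expansions, used in Lemma 1, are a standard tool for Gaussian lower bounds (Cai & Low, 2011).

**§ Stability of Marcinkiewicz's theorem.** Michelen & Sahasrabudhe (2019), Eremenko & Fryntov (2021), and Dinh et al. (2021) deduce approximate Gaussianity from a zero-free region and a growth bound. Lemma 6 adapts their reflection argument. Dinh et al. also describe work of Sapogov and Golinskii on polynomials whose exponentials are close to characteristic functions. Chen et al. (2019) bound gaps between non-zero cumulants. Lemma 4 assumes only approximation on a short interval, with no exponential moments or zero-free region. The finite-difference method in Lemma 5 is classical (see Linnik & Ostrovskii, 1977).

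## 5. Conclusion

In model (2), non-Gaussian treatment noise identifies the causal effect however the confounders act on the outcome. Under Condition 2, the minimax error is $\exp(-\Theta((\log\log N)^3))$, and exponential tails do not improve it. Any tail exponent above one restores the parametric rate. The sharp constant in the exponent, and the optimal rate for each fixed noise, are not determined here.

## A. Proofs of Lemmas

### Proof of Lemma 1

Let $\varphi$ be the standard Gaussian density and $\gamma(u,v)=\varphi(u)\varphi(v)$. The first model has $\alpha=0$ and $(U,W)\sim\gamma$.

**Part 1: The second model.** Expand
$$m(z,\zeta)=e^{K(z)-K(z+h\zeta)}-1=\sum_{j\ge0,\,l\ge1}c_{jl}z^j\zeta^l.$$
The coefficients are real, and Cauchy's estimate gives $|c_{jl}|\le r^{-j-l}/4$. Let $n=\lfloor r^2/16\rfloor$, and let $m_n$ be the partial sum over $j,l\le n$.

The Hermite polynomials $\mathrm{He}_j(u)=\mathbb E(u+\mathrm iZ)^j$, with $Z\sim\mathcal N(0,1)$, satisfy $|\mathrm{He}_j(u)|\le(|u|+\sqrt j)^j$. Define
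$$S(u,v)=\sum_{j,l\le n}c_{jl}\mathrm{He}_j(u)\mathrm{He}_l(v),\qquad q_0=\gamma\,(1+S).$$
The Fourier transform of $q_0$ is $e^{-(t^2+s^2)/2}(1+m_n(\mathrm it,\mathrm is))$. Since $l\ge1$, we have $\int q_0(u,v)\,dv=\varphi(u)$.

On the square $\mathcal S=[-r/4,r/4]^2$, we have $|S|\le\frac14\sum_{j\ge0,l\ge1}2^{-j-l}=\frac12$, so $q_0>0$ there. By orthogonality, $\int S^2\gamma=\sum_{j,l\le n} c_{jl}^2\,j!\,l!\le1$. Cauchy–Schwarz then gives
$$\int_{\mathcal S^c}|q_0|=O(e^{-r^2/64}),\qquad\int v^4|q_0|=O(1).$$
Let $q_0^\pm$ be the positive and negative parts of $q_0$, and set
$$q(u,v)=\frac{q_0^+(u,v)\,\varphi(u)}{\int q_0^+(u,v')\,dv'}.$$
This is a probability density whose first marginal is exactly $\varphi$. Since $q\le q_0^+$, we have $\|q-q_0\|_{L^1}\le2\|q_0^-\|_{L^1}=O(e^{-r^2/64})$.

Take $(U,V)\sim q$, $W=V-hU$ and $\alpha=h$. Then $\mathbb EW^4=O(1)$ and $(T,O)=(U+\epsilon,V+h\epsilon)$.

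**Part 2: The distance.** Replace $q$ by $q_0$, at a cost of $O(e^{-r^2/64})$ in TV. Let $\phi$ be the characteristic function of $\epsilon$. The difference of the two densities of $(T,O)$ has Fourier transform
$$\Delta(t,s)=e^{-(t^2+s^2)/2}\big[\phi(t+hs)(1+m_n(\mathrm it,\mathrm is))-\phi(t)\big].$$
On $\mathcal S$, we have $|(m-m_n)(\mathrm it,\mathrm is)|\le4^{-n}$, so the bracket is $O(\delta+4^{-n})$.

For $j\le n$, we have $\sqrt{j!}\le(r/4)^j$. Hence, for all real $t$,
$$(|t|/r)^j\le2^{-j}(|t|/2)^j/\sqrt{j!}\le2^{-j}e^{t^2/8}.$$
It follows that $|\Delta|\le3e^{-3(t^2+s^2)/8}$ everywhere.

Thus $\|\Delta\|_{L^1}=O(\delta+e^{-r^2/64})$, and by Fourier inversion the same bound holds pointwise for the difference of densities. Integrate it over $[-2r^2,2r^2]^2$. Outside this square, each measure has absolute mass $O(e^{-r^2/64}+\mathbb P(|\epsilon|>r^2))$. $\square$

### Proof of Lemma 2

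Since $d\equiv2\pmod4$, the Taylor polynomial of $\cos t$ of degree $d$ is at most $\cos t$ on $\mathbb R$. Since also $D\equiv2\pmod4$,
$$K(\mathrm it)\le-bt^2/2-(t/R)^D.\tag{9}$$
So $\nu_0(x)=\frac1{2\pi}\int e^{K(\mathrm it)-\mathrm itx}dt$ is a real, even Schwartz function with integral 1. We show that it is nearly a probability density.

**Part 1: Moving the contour.** Write $K(z)=bz^2/2+\cosh z-1+\Xi(z)$. On $\mathbb D_{3R}$,
$$|\Xi(z)-(z/R)^D|\le\sum_{j>d}(3eR/j)^j=o(1).$$
Hence $\Xi=o(1)$ on $\mathbb D_{2R/3}$, and its first three derivatives are $o(1)$ on $\mathbb D_{R/2}$.

Let $z=y+\mathrm it$ with $0\le y\le Y$ and $|t|\le2R$. If $|t|\le R/2$, then $z\in\mathbb D_{2R/3}$. Otherwise $z^D=-t^D(1-\mathrm iy/t)^D$, and the last factor has argument at most $2DY/R=1$ in absolute value. In that case $\operatorname{Re}[(z/R)^D]\le-\frac12(t/R)^D$. In both cases,
$$\operatorname{Re}K(y+\mathrm it)-K(y)\le2-bt^2/2-(1-\cos t)\cosh y.\tag{10}$$
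At $|t|=2R$, we also get $\operatorname{Re}K\le O(k)-2^{D-1}\le-2k^2$. By Cauchy's theorem and (9), uniformly for $x\ge0$ and $0\le y\le Y$,
$$\nu_0(x)=\frac1{2\pi}\int_{-2R}^{2R}e^{K(y+\mathrm it)-(y+\mathrm it)x}dt+O(e^{-k^2}).\tag{11}$$

**Part 2: Positivity.** Let $x_*=K'(Y)=(\frac12+o(1))k$. For $0\le x\le x_*$, choose $y\in[0,Y]$ with $K'(y)=x$. The integral in (11) is real and equals $e^{K(y)-yx}\int_{-2R}^{2R} e^{q(t)}dt$, where
$$q(t)=K(y+\mathrm it)-K(y)-\mathrm itK'(y).$$
Put $v=b+\cosh y$, so that $K''(y)=v+o(1)$. For $|t|\le\pi$, we have $1-\cos t\ge t^2/5$, and therefore
$$\operatorname{Re}q(t)\le-vt^2/5,\qquad|q(t)+K''(y)t^2/2|\le v|t|^3.$$
Thus $|e^{q(t)}-e^{-K''(y)t^2/2}|\le v|t|^3e^{-vt^2/5}$, which gives $\int_{-\pi}^\pi e^q=\sqrt{2\pi/v}+O(1/v)$.

For $j\ge1$, (10) shows that the range $(2j-1)\pi\le|t|\le(2j+1)\pi$ contributes $O(e^{-bj}/\sqrt{\cosh y})=O(e^{-bj}\sqrt{b/v})$. Altogether,
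$$\sqrt v\int_{-2R}^{2R}e^{q(t)}dt=\sqrt{2\pi}+O(b^{-1/2})+O(\sqrt b\,e^{-b}),$$
with constants independent of $b$. Fix $b$ so large that this is positive. Then $\nu_0\ge-O(e^{-k^2})$ on $[-x_*,x_*]$.

**Part 3: Tails.** By (10) and (11),
$$|\nu_0(x)|=O\big(e^{K(y)-y|x|}+e^{-k^2}\big)\qquad(0\le y\le Y).\tag{12}$$
Take $y=Y$. Since $K(Y)-Yx_*\sim-Yk/2$, the integral of $|\nu_0|$ over $x_*\le|x|\le e^{3k}$ is $O(e^{-2k})$.

By (9), the second derivative of $e^{K(\mathrm it)}$ has $L^1$ norm at most $e^{O(d\log d)}\le e^k$. So $|\nu_0(x)|\le e^k/x^2$, and the range $|x|\ge e^{3k}$ also contributes $O(e^{-2k})$.

Let $\nu$ be $\nu_0^+\mathbf 1_{[-x_*,x_*]}$, normalized to have integral 1. Then $\|\nu-\nu_0\|_{L^1}=O(e^{-2k})$, which gives the bound on characteristic functions. Taking $y=1$ in (12) gives $\nu(x)=O(e^{-|x|})$.

Finally, as $Y\to\infty$, the characteristic function of $\nu$ converges to $\exp(-bt^2/2+\cos t-1)$. The uniform tail bound gives convergence of moments, so the fourth cumulant tends to 1. $\square$

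### Proof of Lemma 3

Put $\Delta=\theta/(2H)\le1/8$ and $Q=20H/\Delta=40H^2/\theta$. If the conclusion fails, then $|g|_r=Q$ for some $0<r\le1-\theta$.

Since $2\Delta/\log(1/r)\le1/H$, (F1) gives $|g|_{re^{2\Delta}}\le eQ$. So $\Xi=F_1e^g-F_2$ satisfies $\log|\Xi|_{re^{2\Delta}}\le3Q$. By (F3) with $r_1=\min(r,r_0)$,
$$\log|\Xi|_{re^\Delta}\le3Q-\frac{D\Delta}{3\log(2/r_0)}\le0.$$

On the circle $|z|=re^\Delta$, it follows that $\operatorname{Re}g\le1+H-\log|F_1|$. The right side is non-negative. By subharmonicity of $\log|F_1|$, its mean on the circle is at most $1+2H\le3H$. The mean of $\operatorname{Re}g$ is at least $-H$, so the mean of $|\operatorname{Re}g|$ is at most $7H$. The Schwarz integral formula now gives
$$|g|_r\le H+7H\,\frac{e^\Delta+1}{e^\Delta-1}\le\frac{15H}\Delta<Q,$$
a contradiction. $\square$

### Two Auxiliary Lemmas

**Lemma 5.** *Let $k$ be large, $\lambda=\log k$ and $0<\rho\le\lambda^2$. Suppose $G$ is entire and $|\mathbb Ee^{zX}-e^{G(z)}|\le e^{-k}$ on $I_{1/k}$. Put $\Lambda=\exp|G|_\rho$. Then*
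$$\mathbb P(|X|\ge x)\le\Lambda e^{2-\rho x/11}+e^{-k/2}\qquad(0<x\le\sqrt k).$$
*Moreover, $M_k(z)=\mathbb E[e^{zX};|X|\le\sqrt k]$ satisfies $|M_k(z)|\le10\Lambda$ for $|\operatorname{Re}z|\le\rho/22$.*

*Proof.* Let $m=\lfloor\rho x/(8e)\rfloor$. The tail bound is trivial if $m=0$. Otherwise $x\ge\lambda^{-2}$ and $m\le\lambda^2\sqrt k$.

Take the central difference at $t=0$ of order $2m$ and step $\tau\le\tau_0=k^{-2}$. It uses only points with $|t|\le\min(\rho/2,1/k)$. For $\mathbb Ee^{\mathrm itX}$, it equals $(-4)^m\mathbb E\sin^{2m}(\tau X/2)$. For $e^{G(\mathrm it)}$, Cauchy's estimate bounds it by $\Lambda(2m)!(2\tau/\rho)^{2m}$. Hence
$$\mathbb E\sin^{2m}(\tau X/2)\le\Lambda(2m\tau_0/\rho)^{2m}+e^{-k}.$$
If $|X|\ge x$, the average of $\sin^2(\tau X/2)$ over $\tau\in[0,\tau_0]$ is
$$\frac12\Big(1-\frac{\sin\tau_0X}{\tau_0X}\Big)\ge\frac{\min(1,\tau_0^2X^2)}{14}\ge(\tau_0x/4)^2.$$
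Averaging over $\tau$ and using Jensen's inequality gives
$$\mathbb P(|X|\ge x)\le\Lambda\Big(\frac{8m}{\rho x}\Big)^{2m}+e^{-k}(4k^2\lambda^2)^{2m}\le\Lambda e^{-2m}+e^{-k/2}.$$
This proves the tail bound. Integrating it gives $\mathbb E[e^{\rho|X|/22};|X|\le\sqrt k]\le2+e^2\Lambda\le10\Lambda$. $\square$

**Lemma 6.** *Let $K$ be analytic on $\mathbb D_\varrho$ and real on $[-\varrho,\varrho]$. Suppose $|K'|\le S$ and $\operatorname{Re}K(z)\le K(\operatorname{Re}z)$ on $\mathbb D_\varrho$. Then for $1\le b\le\varrho/4$,*
$$|K^{(4)}(0)|\le18K''(0)/b^2+120\,Se^{-\varrho/(4b)}.$$

*Proof.* Let $u(y,t)=\operatorname{Re}K(y+\mathrm it)$ and $0<\beta\le b$. On the rectangle $|y|\le\varrho/2$, $0\le t\le\beta$, consider the harmonic function
$$u(y,\beta-t)-u(y,\beta+t)+4\beta S\sin(t/\beta)\frac{\cosh(y/\beta)}{\cosh(\varrho/(2\beta))}.$$
It vanishes at $t=0$ and is non-negative at $t=\beta$. On the other two sides, it is at least $-2tS+4\beta S\sin(t/\beta)\ge0$. It is therefore non-negative throughout.

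Differentiating at $t=0$ gives
$$\operatorname{Im}K'(y+\mathrm i\beta)\ge-\delta,\qquad\delta:=4Se^{-\varrho/(4b)},\qquad|y|\le\varrho/4.$$
Integrate $\operatorname{Im}K'(be^{\mathrm i\vartheta})\ge-\delta$ over $[0,\pi]$ against the non-negative weights $3\sin\vartheta\pm\sin3\vartheta$. This yields
$$\frac\pi2\Big(3bK''(0)\pm\frac{b^3K^{(4)}(0)}6\Big)\ge-7\delta,$$
which implies the claim. $\square$

### Proof of Lemma 4

Suppose the lemma is false. Then there is a sequence of examples with $k\to\infty$ and
$$L:=\max(1,\log|G|_{k^{1/20}})=o(\lambda^3),\qquad\lambda=\log k.$$
Write $\mu(\rho)=\log^+|G|_\rho$. By (F2), $\mu(\rho)=O(\rho L)$ for $\rho\le\rho_0/2$. In particular, $\mu(\lambda^{-3})=o(1)$. Lemma 5 with $\rho=\lambda^{-3}$ and $x=\sqrt k$ then gives
$$|M_k-e^G|\le\exp(-k^{1/3})\quad\text{on }I_{\rho_0}.\tag{13}$$
Let $Y>0$ be the largest $\rho\le\lambda^2$ with $\mu(\rho)\le\lambda/20$.

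**Part 1: Growth along the imaginary axis.** We show that, uniformly for $0<\rho\le Y$ and $|t|\le\rho\lambda/1000$,
$$\log^+|G(\mathrm it)|\le2\mu(\rho)+40|t|/\rho+O(\log\lambda).\tag{14}$$
Put
$$\theta=\tfrac12e^{-40|t|/\rho}\ge\tfrac12k^{-1/25},\qquad\psi(w)=\frac\rho{20}\arctan((1-\theta)w).$$
On $\mathbb D_1$, we have $|\operatorname{Re}\psi|\le\pi\rho/80<\rho/22$ and $|\psi|\le\lambda^3$. Also, $\psi(I_{1/k})\subset I_{\rho_0}$.

Apply Lemma 3 with $g=G\circ\psi$, $F_1=1$, $F_2=M_k\circ\psi$, and
$$H=|G|_\rho+\lambda^3,\qquad r_0=1/k,\qquad D=k^{1/3}.$$
The bounds by $e^H$ follow from $L\le\lambda^3$ and Lemma 5. The approximation follows from (13). The condition on $D$ holds because $H^3\theta^{-2}\log(2k)=O(k^{0.23}\lambda)$.

Since $\operatorname{artanh}((1-\theta)^2)\ge\frac12\log\frac1{2\theta}=20|t|/\rho$, the point $\mathrm it$ lies in $\psi(\mathbb D_{1-\theta})$. Thus $|G(\mathrm it)|\le40H^2/\theta$, which proves (14).

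**Part 2: $Y/\lambda\to\infty$.** Otherwise, pass to a subsequence with $Y=O(\lambda)$. Then $\mu(Y)=\lambda/20$.

We first find $y\le Y$ such that
$$\mu(y)=o(\lambda),\qquad Y/y=O(\lambda/\log\lambda).$$
Let $y_1=\min(Y,\rho_0)/\log\lambda$. By (F2) on the disc of radius $\min(Y,\rho_0)$, we have $\mu(y_1)=O(\lambda/\log\lambda)$. If $Y\le\sqrt\lambda$, take $y=y_1$. Otherwise take $y=\log\lambda$. In that case (F1), applied between $y_1$ and $Y$, gives $\mu(y)=O(\lambda\log\log\lambda/\log\lambda)$.

Put $R_1=Y\sqrt{\log\lambda}$ and $R_2=Y\lambda/1000$, so that $R_1/y=o(\lambda)$. Applying (14) with $\rho=y$ and with $\rho=Y$ gives
$$\log^+|G|=o(\lambda)\ \text{ on }I_{R_1},\qquad\log^+|G|\le\lambda\ \text{ on }I_{R_2}.$$
Let $P$ be the Taylor polynomial of $G$ of degree $d=\lceil40L/\lambda\rceil=o(\lambda^2)$. Since $\lambda^3\le k^{1/40}$, Cauchy's estimate gives
$$|G-P|_{\lambda^3}\le e^L\sum_{j>d}k^{-j/40}\le1.$$
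By (F4), $\mu(R_1)\le\lambda+2+dR_1/R_2$. Now (F2) on $\mathbb D_{R_1}$ gives
$$\mu(Y)\le o(\lambda)+\frac{4Y}{\pi R_1}\Big(\lambda+2+\frac{dR_1}{R_2}\Big)=o(\lambda)+O(d/\lambda)=o(\lambda).$$
This contradicts $\mu(Y)=\lambda/20$.

**Part 3: The fourth cumulant vanishes.** Put $r=Y/44$, so that $r/\lambda\to\infty$ and $r\le\lambda^2$. By Lemma 5, $|M_k-e^G|_{2r}\le11\exp(k^{1/20})$. Together with (13) and (F3), this gives $|M_k-e^G|_r\le\exp(-k^{1/4})$.

On $\mathbb D_r$, we have $|e^G|\ge\exp(-k^{1/20})$, so $M_ke^{-G}=1+o(1)$. Using the principal logarithm, define
$$K=G+\log(M_ke^{-G}).$$
This function is analytic on $\mathbb D_r$, with $e^K=M_k$ and $|K'|_{r/2}\le k$. It is real on $[-r,r]$, because $M_k>0$ there and $K(0)$ is real. It satisfies $\operatorname{Re}K(z)\le K(\operatorname{Re}z)$, because $|M_k(z)|\le M_k(\operatorname{Re}z)$.

The derivatives of $K$ at $0$ are the cumulants of $X$ conditioned on $|X|\le\sqrt k$. Since $\mathbb EX^8\le B_1$, those of order at most four differ from the cumulants of $X$ by $o(1)$. For each fixed $b\ge1$, Lemma 6 with $\varrho=r/2$ gives
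$$|\mathrm{cum}_4(X)|\le18B_1/b^2+120\,e^{\lambda-r/(8b)}+o(1)=18B_1/b^2+o(1).$$
Taking $b=6B_1$ contradicts $|\mathrm{cum}_4(X)|\ge1/B_1$. $\square$
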